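# Identifying Latent Treatments for Instrumental Variable Regression with Two Expectations

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental Variable (IV) regression can be applied to a hidden treatment once that treatment has been recovered up to an affine map. Anonymous [2025] show that such recovery is possible when the treatment is linear in the instrument with Gaussian noise. Their proof calls on nonlinear independent component analysis (ICA), where densities are transported through an unknown nonlinear map. In this work, we give a direct proof. Suitable coordinates $D$ of the encoder's error satisfy $\mathbb E[D]=0$ and $\mathbb E[e^D]=1$, which forces $D=0$. The argument needs no Jacobian, no Radon–Nikodym calculus and no inverse of the encoder. The same computation, used twice, covers models that also learn the first stage. We identify the support condition that the theorem requires, and we revisit its consequences for contrastive learning.

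## 1 Introduction

When a treatment and an outcome share a hidden cause, regressing one on the other gives a biased estimate of the causal effect. *Instrumental Variable* (IV) regression [Newey and Powell, 2003] removes the bias using an external variable that acts on the outcome only by moving the treatment. Saengkyongam et al. [2024] and Anonymous [2025] study the case where the treatment is seen only through an unknown nonlinear mixing function, which must be undone first.

Undoing such a function is the subject of nonlinear ICA. The problem has no unique solution in general [Hyvärinen and Pajunen, 1999], but an auxiliary variable that shifts the latent distribution can restore identifiability [Hyvärinen et al., 2019, Khemakhem et al., 2020]. Anonymous [2025], which we call *the source paper*, let the instrument play this role. Its main result, Lemma 2.2 there, is that the latent treatment is identifiable up to an affine transformation.

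We prove this result from the inequality $e^t>1+t$ for $t\neq0$. Theorem 2.3 treats the source paper's definition of identifiability, and Theorem 2.4 treats the broader one in which the latent distribution is learned too. Both proofs are given in full in Section 2.2. The statements are known, and our contribution is the argument. The printed support hypothesis needs a correction, which we explain in Remark 2.6.

## 2 Recovering the Treatment

### 2.1 Data Generating Process

We observe an instrument $A\in\mathbb R^{d_A}$, features $X$ and an outcome $Y$. The treatment $Z\in\mathbb R^d$ is hidden, and

$$
\mathcal S:\begin{cases}Z:=M_0A+V\\ X:=g_0(Z)\\ Y:=f_0(Z)+l(V)+\varepsilon.\end{cases}\tag{1}
$$

Here $M_0$ has rank $d$, the mixing function $g_0$ is injective, and $V\sim\mathcal N(0,\Sigma)$ is independent of $A$. The source paper takes $\Sigma$ isotropic, while we allow any positive definite $\Sigma$. The outcome plays no part in recovering $Z$.

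We write $p_a$ for the density of $\mathcal N(M_0a,\Sigma)$, and $\mathbb E_a$ for expectation given $A=a$, that is, with $Z\sim p_a$. All maps are Borel measurable, as are their inverses where these appear. We assume no smoothness.

### 2.2 Identifiability of the Treatment

For an encoder $\phi$ with values in $\mathbb R^d$, put $h:=\phi\circ g_0$ and $\hat Z:=\phi(X)=h(Z)$. The source paper considers encoders for which $X$ and $\phi^{-1}(Z)$ have the same law given $A$. Applying $\phi$ to both gives

$$
\hat Z\text{ and }Z\text{ have the same law given }A=a,\quad\text{for }P_A\text{-almost every }a.\tag{2}
$$

**Definition 2.1** (Affine identifiability)**.** The treatment is *identifiable up to an affine transformation* if, for every encoder satisfying (2), there are an invertible matrix $R$ and a vector $c$ with $h(z)=Rz+c$ for almost every $z$.

If $h$ is continuous, the identity then holds for every $z$. Without continuity one cannot ask for more, since swapping two values of $h$ changes no distribution.

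**Assumption 2.2.** The set $M_0\operatorname{supp}(A)$ contains $d+1$ affinely independent points.

Equivalently, the vectors $\Sigma^{-1}M_0(b-a)$ with $a,b\in\operatorname{supp}(A)$ span $\mathbb R^d$. They still span after a $P_A$-null set is discarded, because the remaining points are dense in the support.

**Theorem 2.3.** *Under Assumption 2.2, every encoder satisfying (2) has $h(z)=z$ for almost every $z$. In particular, $Z$ is identifiable up to an affine transformation.*

*Proof.* Take $a,b$ at which (2) holds, and let $w:=\Sigma^{-1}M_0(b-a)$. Expanding the Gaussian exponent gives $e^{w\cdot z}p_a(z)=\kappa\,p_b(z)$ for a constant $\kappa$. Put $D:=w\cdot(Z-\hat Z)$, which is a function of $Z$. Using (2) at $a$ and then at $b$,

$$
\mathbb E_a[D]=0,\qquad
\mathbb E_a[e^{D}]=\kappa\,\mathbb E_b[e^{-w\cdot\hat Z}]=\kappa\,\mathbb E_b[e^{-w\cdot Z}]=\int p_a=1 .
$$

Thus $e^D-1-D$ has mean zero. It is positive unless $D=0$, so $w\cdot(z-h(z))=0$ for almost every $z$. By Assumption 2.2, $d$ such vectors $w$ form a basis. □

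The source paper's appendix also lets the fitted model choose its own latent parameters. This freedom is what produces a nontrivial $R$ and $c$, and the same computation handles it.

**Theorem 2.4** (Learned first stage)**.** *Let Assumption 2.2 hold and let $h$ be injective. Suppose that, for $P_A$-almost every $a$, the law of $\hat Z$ given $A=a$ is $\mathcal N(\hat m_a,\hat\Sigma)$, where the means $\hat m_a$ and the positive definite matrix $\hat\Sigma$ are arbitrary. Then $h(z)=Rz+c$ almost everywhere, with $R$ invertible.*

*Proof.* Take two such values $a,b$, and let $q_a,q_b$ be the corresponding densities of $\hat Z$. Then $p_b=e^{\ell}p_a$ and $q_b=e^{k}q_a$ with $\ell,k$ affine. Put $D:=\ell(Z)-k(\hat Z)$. Each of $Z,\hat Z$ is a function of the other, so we may integrate over either one:

$$
\mathbb E_a[e^{D}]=\mathbb E_b[e^{-k(\hat Z)}]=\int q_a=1,\qquad
\mathbb E_a[e^{-D}]=\mathbb E_b[e^{-\ell(Z)}]=\int p_a=1 .
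$$

Since $e^D+e^{-D}>2$ unless $D=0$, we get $\ell(Z)=k(\hat Z)$ almost surely. The slopes $\Sigma^{-1}M_0(b-a)$ of the functions $\ell$ span $\mathbb R^d$, so $Z$ is an affine function of $\hat Z$. Its matrix is invertible because $Z$ is not confined to a hyperplane. □

*Remark 2.5.* The proof of Theorem 2.3 uses only $2d$ numbers from the fitted model: $\mathbb E_a[w\cdot\hat Z]$ and $\mathbb E_b[e^{-w\cdot\hat Z}]$, for $d$ pairs $(a,b)$. Any Borel $h$ that gives these numbers their true values is the identity almost everywhere. Neither injectivity nor equality of distributions has to be assumed.

*Remark 2.6.* As printed, the source lemma asks for $d+1$ affinely independent points in $\operatorname{supp}(A)$, rather than in its image under $M_0$. That version is false, because $M_0$ may collapse the points. The source proof takes the points to be $0$ and the rows of $M_0$, a choice that implies Assumption 2.2. The assumption also holds whenever $\operatorname{supp}(A)$ affinely spans $\mathbb R^{d_A}$, as in the source experiments.

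Appendix A.1 shows that Assumption 2.2 is necessary. If one admits only continuous injective $h$, exactly one more case becomes identifiable, and we prove that case there too. The correction therefore loses no valid instance of the lemma.

### 2.3 Consequence for the Causal Effect

Let $\tau(z):=Rz+c$ and $\hat V:=RV$. Substitution in (1) gives

$$
\hat Z=RM_0A+c+\hat V,\qquad Y=f_0(\tau^{-1}(\hat Z))+l(R^{-1}\hat V)+\varepsilon .
$$

The matrix $RM_0$ has rank $d$, and $\hat V$ is independent of $A$. We therefore have an IV model of the same form, with an intercept, whose treatment $\hat Z$ is observed.

**A note on related work:** The simplest earlier proofs we know all compare log-density ratios. They include the measure-theoretic treatments of Xi and Bloem-Reddy [2023] and Yi et al. [2026], and a compact Gaussian version in Smith [2026]. Written out in full, that argument has four steps:

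1. Establish that $h$ is invertible and preserves null sets.
2. Transport the densities through $h$, using a Jacobian or a Radon–Nikodym derivative.
3. Take logarithms and subtract, so that this unknown factor cancels.
4. Solve a linear system and check that the resulting matrix is invertible.

Shorter accounts quote steps 1–3 as the invariance of likelihood ratios. The proof of Theorem 2.3 needs neither these steps nor that fact, and step 4 becomes the observation that a vector orthogonal to a basis is zero. By Remark 2.5, the proof works even when no equality of distributions is given to transport. Theorem 2.4 is closer to the earlier proofs: it keeps invertibility and step 4, and replaces the rest by one display.

## 3 Contrastive Learning of the Treatment

The source paper also trains $\phi$ with InfoNCE [van den Oord et al., 2019]. Let $(X,A_1)\sim P_{X,A}$, and draw $A_2,\dots,A_B$ independently from $P_A$, where $B\ge2$. For a critic $s(x,a)$, the loss and its version with infinitely many negatives are

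$$
\mathcal L_B(s)=-\mathbb E\log\frac{e^{s(X,A_1)}}{\sum_{j}e^{s(X,A_j)}},\qquad
\mathcal L_\infty(s)=-\mathbb E\log\frac{e^{s(X,A_1)}}{\int e^{s(X,a)}\,dP_A(a)} .
$$

The two expectations of Theorem 2.3 identify the minimizers here as well. Proofs for this section are in Appendix A.2.

**Proposition 3.1.** *Let $X=g_0(Z)$, and let $Z$ given $A=a$ have density $r(z,a)=e^{T(z)\cdot\lambda(a)-\psi(a)}$ with respect to a $\sigma$-finite measure $\nu$. Assume that neither $T(Z)$ nor $\lambda(A)$ lies almost surely in an affine hyperplane of $\mathbb R^d$. Define $s^*(g_0(z),a):=\log r(z,a)$. If a critic*

$$s(x,a)=\phi(x)\cdot\eta(a)+\beta(a),\qquad \phi(x)\in\mathbb R^d,$$

*satisfies $\mathcal L_B(s)\le\mathcal L_B(s^*)$, then $\phi(X)=R\,T(Z)+c$ almost surely, with $R$ invertible.*

This gives Theorem A.6 of the source paper under the premise used in its proof, namely that the bilinear critic $\phi(x)\cdot Wa$ can reach the true log-density ratio. The premise cannot simply be dropped (Example A.2). In model (1) it can be secured by using the critic $-\frac12\|\phi(x)-Wa\|^2$ instead. Terms depending only on $x$ cancel from the loss, and up to such terms the choice $\phi=\Sigma^{-1/2}g_0^{-1}$, $W=\Sigma^{-1/2}M_0$ gives $s^*$.

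For a Gaussian instrument, the setting of the source paper's Lemma A.7, the bilinear critic works without that premise.

**Proposition 3.2.** *In model (1), let $A$ be a centered isotropic Gaussian. If $(\phi,W)$ minimizes $\mathcal L_\infty$ among critics $\phi(x)\cdot Wa$, then $\phi(X)=RZ$ almost surely, with $R$ invertible.*

## 4 Discussion and Conclusion

Changing the instrument tilts the law of the treatment by an exponential. An encoder that matches one mean before the tilt and one exponential moment after it can make no error in the direction of the tilt. Identifiability follows as soon as these directions span the latent space. Our results concern population distributions and noiseless mixing, as in (1). We make no claim about a bilinear critic that cannot reach the density ratio when the batch size is finite.

# Appendix

## A Theory

Nothing in this appendix is used in the proofs of Theorems 2.3 and 2.4.

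### A.1 The Support Condition

Let $n$ be the dimension of the affine hull of $M_0\operatorname{supp}(A)$. Assumption 2.2 says that $n=d$.

**Proposition A.1.**

1. *If $n\le d-1$, some invertible encoder satisfies (2) although $h$ is not almost everywhere affine.*
2. *If $n\le d-2$, this $h$ can be taken to be a smooth diffeomorphism.*
3. *If $n=d-1$ and $h$ is continuous, Theorem 2.4 holds without Assumption 2.2.*

*Proof.* Fix a value $a_0$ in the support (for part 3, one at which the law of $\hat Z$ is as assumed). Choose affine coordinates in which $Z\sim\mathcal N(0,I)$ given $A=a_0$, and in which the conditional means span the first $n$ axes. The remaining coordinates are then standard Gaussian and independent of the first $n$, for every value in the support.

For part 1, let $h$ reverse the sign of $z_d$ when $|z_d|>1$. For part 2, let $h$ rotate $(z_{d-1},z_d)$ through the angle $z_{d-1}^2+z_d^2$. Both maps are bijections that preserve every conditional law, and neither is almost everywhere affine. Take $\phi:=h\circ g_0^{-1}$.

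For part 3, work given $A=a_0$ and standardize $\hat Z$ as well. The proof of Theorem 2.4 shows that $Z_1,\dots,Z_{d-1}$ are affine functions of $\hat Z$. Comparing means and covariances gives $Z_i=v_i\cdot\hat Z$ with orthonormal $v_i$. After a rotation of $\hat Z$, continuity therefore gives

$$h(u,t)=(u,f(u,t))\qquad\text{for all }(u,t)\in\mathbb R^{d-1}\times\mathbb R.$$

Each $f(u,\cdot)$ is continuous and injective, hence strictly monotone. The continuous function $f(u,1)-f(u,0)$ never vanishes, so after a reflection all the maps $f(u,\cdot)$ are increasing.

Since $\hat Z\sim\mathcal N(0,I)$, conditioning on its first $d-1$ coordinates shows that $f(u,Z_d)\sim\mathcal N(0,1)$ for almost every $u$. For such $u$, with $\Phi$ the standard normal distribution function,

$$\Phi(f(u,t))=P\big(f(u,Z_d)\le f(u,t)\big)=P(Z_d\le t)=\Phi(t).$$

Hence $f(u,t)=t$, and $h$ is an invertible affine map in the original coordinates. □

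For a concrete counterexample to the printed hypothesis, take $d=3$, $d_A=5$, $M_0=(I_3\;\,0)$ and $A$ uniform on $\{0,e_1,e_4,e_5\}$. These four points are affinely independent, but $n=1$, so part 2 applies.

### A.2 Contrastive Estimation

*Proof of Proposition 3.1.* Put $\mu:=\nu\otimes P_A^{\otimes B}$, $r_j:=r(z,a_j)$ and $S:=\sum_j r_j$. The batch $(Z,A_1,\dots,A_B)$ has density $r_1>0$ with respect to $\mu$. Since $\mathbb E[S/r_1]=\int S\,d\mu=B$, the loss $\mathcal L_B(s^*)=\mathbb E\log(S/r_1)$ is finite, and so is $\mathcal L_B(s)$.

Let $\sigma_j:=e^{s(x,a_j)}/\sum_i e^{s(x,a_i)}$ with $x=g_0(z)$, and put $D:=\log(\sigma_1S/r_1)$. The $\sigma_j$ sum to one, and both $\mu$ and $S$ are symmetric in the $a_j$. Therefore

$$
\mathbb E[D]=\mathcal L_B(s^*)-\mathcal L_B(s)\ge0,\qquad
\mathbb E[e^D]=\int\sigma_1S\,d\mu=\frac1B\int S\,d\mu=1 .
$$

Thus $\mathbb E[e^D-1-D]\le0$, and $D=0$ almost everywhere. By symmetry $\sigma_j=r_j/S$ for every $j$. Taking the logarithm of $\sigma_1/\sigma_2=r_1/r_2$ and applying Fubini's theorem, we find that for almost every pair $(a_1,a_2)$,

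$$T(Z)\cdot(\lambda(a_1)-\lambda(a_2))\ \text{ is almost surely an affine function of }\phi(X).$$

These differences span $\mathbb R^d$, since otherwise $\lambda(A)$ would lie in a hyperplane. So $T(Z)$ is an affine function of $\phi(X)$. Its matrix is invertible, since otherwise $T(Z)$ would lie in a hyperplane. □

*Proof of Proposition 3.2.* Rescale $A$, $M_0$ and $W$ so that $A\sim\mathcal N(0,I)$, and put $U:=W^\top\phi(X)$. Since $\int e^{u\cdot a}dP_A(a)=e^{\|u\|^2/2}$,

$$\mathcal L_\infty=\mathbb E\big[\tfrac12\|U\|^2-U\cdot A\big]=\tfrac12\,\mathbb E\|A-U\|^2-\tfrac{d_A}2 .$$

Among functions of $X$, the almost surely unique minimizer is $U=\mathbb E[A\mid X]=KZ$, where $K:=M_0^\top(M_0M_0^\top+\Sigma)^{-1}$. It is attained by $\phi=g_0^{-1}$ and $W=K^\top$. Every minimizer therefore satisfies $W^\top\phi(X)=KZ$. As $K$ has rank $d$, the vector $Z$ is a linear function of $\phi(X)$. Its matrix is invertible because $Z$ is not confined to a hyperplane. □

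**Example A.2** (A bilinear critic can fail)**.** Let $A$ be uniform on $\{-1,0,1\}$, and let $X=Z=A+V$ with $V\sim\mathcal N(0,1)$, so that $T(z)=z$. Appending a zero coordinate to $A$ gives $d_A=d+1$ and changes nothing below.

Given $Z=z$, the loss $\mathcal L_\infty$ of the critic $u(z)a$ is

$$\log\frac{1+2\cosh u}{3}-u\,\mathbb E[A\mid Z=z].$$

This is strictly convex in $u$, and its minimizer solves

$$\frac{2\sinh u}{1+2\cosh u}=\mathbb E[A\mid Z=z]=\frac{2\sinh z}{\sqrt e+2\cosh z}.$$

Both sides are increasing bijections from $\mathbb R$ to $(-1,1)$, so the optimal encoder $u$ is continuous and invertible, with $u(0)=0$. Subtracting both sides from $1$ gives $e^{-u}\sim\sqrt e\,e^{-z}$ as $z\to\infty$, that is, $u(z)-z\to-\frac12$. No affine function has both properties.

## B Related Work

The affine conclusion goes back to Hyvärinen et al. [2019] and Khemakhem et al. [2020]. In statistics it corresponds to the uniqueness of the minimal representation of an exponential family [Barndorff-Nielsen, 1978]. Xi and Bloem-Reddy [2023] showed that smoothness is unnecessary and that fixing the latent laws gives exact recovery, which is the conclusion of Theorem 2.3. Yi et al. [2026] describe what remains identifiable when the shifts do not span. The hyperplane argument for invertibility is standard and appears, for example, in Smith [2026]. The rotation in Proposition A.1 follows Hyvärinen and Pajunen [1999].

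The fact that $\mathbb E[D]=0$ and $\mathbb E[e^D]=1$ force $D=0$ is the equality case of Jensen's inequality. The same equality case underlies Gibbs' inequality and the characterization of sufficiency by Kullback and Leibler [1951]. We have not seen it applied directly to the encoder's error as a proof of identifiability.

For InfoNCE, the density-ratio form of the optimal critic is due to van den Oord et al. [2019] and Ma and Collins [2018]. The symmetrization over the batch is used by Poole et al. [2019], and the passage from equal softmax outputs to linearly related features by Roeder et al. [2021]. Matthes et al. [2023] explain the need for an offset in the critic and analyze distance-based critics. Baptista et al. [2025] solve Gaussian contrastive problems with linear encoders, a calculation close to Proposition 3.2.
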